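# Bandwidth and Equilibrium Selection in Games with a Public Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the adjustment of cutoffs by compactly supported kernels when all players see the same signal. The games have binary actions, strategic complementarities and dominance regions. With step size $1/n$ and bandwidth $n^{-\gamma}$, what is learned changes at $\gamma=1/2$. For $0<\gamma<1/2$, play converges almost surely to an equilibrium which is independent of initial conditions but depends on the kernels. For $1/2<\gamma<1$, if realised payoffs contain independent shocks with bounded densities, players almost surely learn the strict monotone potential maximiser wherever one exists. The global games prediction is thus obtained without private information. No other action profile is learned under every vanishing perturbation of the signal.

Keywords: learning, equilibrium selection, global games, monotone potential, passive stochastic approximation

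JEL Nos: C72, C73, D83

## 1. Introduction

Players who meet a coordination problem repeatedly, in varying circumstances, must learn how favourable circumstances have to be before the risky action pays. Beggs (2005) models this by letting each player hold a cutoff. The player moves it in response to payoffs received at nearby signals, which are weighted by a kernel with shrinking bandwidth. Signals in that paper are private and have a joint density. If equilibrium is unique, the kernel and bandwidth have no bearing on where play ends up.

This paper asks what the same rule does when the signal is public. There is then typically a continuum of equilibrium cutoffs, and the payoff at one player's cutoff jumps as it crosses another's. One might expect history to decide the outcome. In the cases solved here it plays no part. What matters is whether the bandwidth is larger or smaller than a single revision of a cutoff.

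Let the step size be $1/n$ and the bandwidth $n^{-\gamma}$, where $0<\gamma<1$. Three main results are obtained for binary-action supermodular games with any number of players, under the monotonicity, dominance and regularity assumptions of Sections 3 and 4.

Firstly, if $\gamma<1/2$, which is the range Beggs allows, cutoffs converge almost surely to a deterministic equilibrium. This equilibrium depends on the kernels. In symmetric games any common cutoff at which both extreme profiles are strict equilibria can be obtained from a kernel with mean zero.

Secondly, suppose that $\gamma>1/2$ and that realised payoffs contain independent shocks with bounded densities. The shocks may be arbitrarily small and are seen only after play. Then at any signal where the game has a strict monotone potential maximiser, that profile is almost surely learned, whatever the kernels. In potential games play therefore converges to the global maximiser of the potential. In symmetric games it converges to the Laplacian cutoff of the global games literature.

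Thirdly, the second result survives observation errors which vanish at any polynomial rate, and no other profile is learned under all such errors. This gives an exact characterisation of strict monotone potential maximisers in terms of adaptive learning. Such profiles are robust to incomplete information in the sense of Kajii and Morris (1997), by a result of Morris and Ui (2005). Oyama and Takahashi (2020) prove the converse for generic binary-action supermodular games.

The closest earlier work is Steiner and Stewart (2008). They show that extrapolation from similar games can select a unique outcome under complete information, and that this outcome generally differs from the global games selection of Carlsson and van Damme (1993). They also compare the width of similarity with the size of observation errors. Their similarity function is fixed while learning takes place. The first result above is a counterpart of theirs for cutoff adjustment with a shrinking bandwidth. The second concerns a regime which a fixed bandwidth cannot produce, and shows that in it the disagreement with global games disappears. Beggs (2015) extends cutoff learning to Bayesian games with many actions, where the concern is convergence to equilibrium.

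Other dynamics are known to select maximisers of suitable potentials. Log-linear learning does so through its stationary distribution as mistakes become rare (Blume (1993), Okada and Tercieux (2012)). Perfect foresight dynamics do so through expectations (Oyama et al. (2008)). The players here do not look ahead or experiment, and selection occurs along almost every path. The role of imprecise cutoffs recalls the static analysis of Morris and Yang (2022), but here the imprecision is generated by learning itself.

Section 2 contains examples. Sections 3 and 4 set out the games and the rule. The results for a public signal are in Section 5. Section 6 treats observation errors and potential games with many actions, and Section 7 notes what remains open. Proofs are collected in the Appendix.

## 2. Two Examples

The examples are public-signal versions of those in Beggs (2005). In both, the signal $\theta$ is Normally distributed, players use the same kernel $K$, and realised payoffs contain small independent Normal shocks.

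**Example 1** *(An Investment Game)*

Two players decide whether to invest (action 1). As in Morris and Shin (2003), the gain from investing when the other player takes action $a_j$ is

$$\theta-1+a_j. \tag{1}$$

Every common cutoff in $[0,1]$ is an equilibrium. If $\gamma<1/2$, both cutoffs converge to $\int_{-\infty}^0K(u)\,du$. This can be any number in $(0,1)$, even if $K$ has mean zero. If $\gamma>1/2$, they converge to the risk-dominant cutoff $1/2$ for every $K$.

**Example 2** *(A Public Goods Game)*

A project worth 1 to each of $m$ players goes ahead only if all contribute (action 1). Contributing costs $1-\theta$, so the gain from it is

$$\mathbf 1(\text{all others contribute})-(1-\theta). \tag{2}$$

Let $K$ be symmetric. If $\gamma<1/2$, players learn to contribute when the cost is below $1/2$, however many of them there are. If $\gamma>1/2$, they learn to contribute only when it is below $1/m$. The difference between the regimes is therefore not confined to skewed kernels, and it can be large.

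## 3. The Model

The set of players is $N=\{1,\dots,m\}$, with $m\ge2$. Each chooses action 0 or 1 after all have seen a signal $\theta\in\mathbb R$. An action profile is identified with the set $S$ of players who take action 1. The expected gain to player $i$ from action 1 is $\Delta_i(S,\theta)$, which depends on $S$ only through $S\setminus\{i\}$.

**Assumption 1** *$\Delta_i(S,\theta)$ is weakly increasing in $S$ and strictly increasing in $\theta$.*

**Assumption 2** *There are $\underline\tau<\overline\tau$ such that $\Delta_i(N,\underline\tau)<0<\Delta_i(\emptyset,\overline\tau)$ for all $i$.*

Actions are thus strategic complements, and each action is dominant at sufficiently extreme signals.

**Assumption 3** *$\theta$ has a strictly positive density $f$. The functions $f$ and $f\Delta_i(S,\cdot)$ are bounded and Lipschitz, and $f\Delta_i(S,\cdot)^2$ is bounded.*

This implies that $\Delta_i(S,\cdot)$ is continuous. It holds in both examples.

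**Assumption 4** *The realised gain is $\Delta\tilde y_i=\Delta_i(S,\theta)+\eta_i$. The shocks $\eta_i$ have mean zero and finite variance and are independent of each other and of $\theta$.*

The shocks may be identically zero. For narrow bandwidths more is needed:

**Assumption 4′** *Assumption 4 holds and each $\eta_i$ has a bounded density.*

Nobody knows the shocks when choosing an action, so they have no effect on the set of equilibria.

A player with cutoff $k_i$ takes action 1 when his signal exceeds $k_i$. A vector $k$ is an *equilibrium* if $\{i:k_i<\theta\}$ is a Nash equilibrium at every $\theta$ other than the cutoffs themselves.

A profile $A$ is a *strict monotone potential maximiser* at $\theta$ if there are weights $\lambda_i>0$ and a function $\Phi$ on profiles, uniquely maximised at $A$, such that for all $S$ and $i\notin S$

$$
\begin{aligned}
\lambda_i\Delta_i(S,\theta)&\ge\Phi(S\cup\{i\})-\Phi(S)&&\text{if } i\in A,\\
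\lambda_i\Delta_i(S,\theta)&\le\Phi(S\cup\{i\})-\Phi(S)&&\text{if } i\notin A.
\end{aligned}\tag{3}
$$

This is the strict form of the concept of Morris and Ui (2005), as used by Oyama and Takahashi (2020). Such a profile is a strict Nash equilibrium.

The game is a *weighted potential game* if there are $\lambda_i>0$ and $\Phi$ such that for all $\theta$, $S$ and $i\notin S$

$$\lambda_i\Delta_i(S,\theta)=\Phi(S\cup\{i\},\theta)-\Phi(S,\theta). \tag{4}$$

In that case a unique maximiser of $\Phi(\cdot,\theta)$ satisfies (3).

## 4. The Learning Rule

Signals and shocks are drawn independently at stages $n=1,2,\dots$. Initial cutoffs are arbitrary constants. At stage $n$ player $i$ sees $t_i(n)=\theta(n)$, acts according to his cutoff and then learns his realised gain. He applies the rule of Beggs (2005), which builds on Härdle and Nixdorf (1987):

$$k_i(n+1)=k_i(n)-\frac{\alpha_n}{h_n}K_i\!\left(\frac{t_i(n)-k_i(n)}{h_n}\right)\Delta\tilde y_i(n). \tag{5}$$

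**Assumption 5** *Each $K_i$ is a bounded probability density which vanishes outside $[-1,1]$.*

**Assumption 6** *$\alpha_n=1/n$ and $h_n=n^{-\gamma}$, where $0<\gamma<1$.*

Kernels may differ between players and need not be continuous or symmetric. Throughout, $U_i$ denotes a random variable with density $K_i$.

A profile $A$ is said to be *learned at* $\theta_0$ if

$$\limsup_n k_i(n)<\theta_0\ \text{ for } i\in A,\qquad \liminf_n k_i(n)>\theta_0\ \text{ for } i\notin A.$$

From some stage on, the cutoffs then prescribe $A$ at all signals near $\theta_0$.

Two lengths appear in (5). A player revises his cutoff only when the signal falls within $h_n$ of it. When he does so, he moves it by an amount of order $\varepsilon_n=\alpha_n/h_n$. Their ratio is

$$\varepsilon_n/h_n=n^{2\gamma-1}. \tag{6}$$

If $\gamma<1/2$, revisions are small relative to the window. Several cutoffs can then stay inside one window. Each player averages over signals at which the others take different actions, and his kernel supplies the weights.

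If $\gamma>1/2$, a typical revision carries a cutoff far outside its old window. Even when cutoffs converge to a common limit, they are seldom within a bandwidth of each other. A player who revises then sees action 1 from exactly those whose cutoffs are below his. The weights are now supplied by the frequencies of the different orderings of the cutoffs.

## 5. Convergence Results

### 5.1 Wide Bandwidths

For $r>0$ consider the equations

$$E\,\Delta_i\big(\{j:z_j<z_i+rU_i\},\,z_i\big)=0,\qquad i\in N. \tag{7}$$

They say that each player is indifferent at his cutoff when he averages the others' actions over a window of scale $r$.

**Theorem 1** *Let Assumptions 1–6 hold with $\gamma<1/2$.*

*(a) For each $r>0$, (7) has a unique solution. As $r\to0$ it converges to an equilibrium $k^K$.*

*(b) From any initial cutoffs, $k(n)$ converges to $k^K$ almost surely.*

No symmetry or potential is assumed. The limit depends only on the functions $\Delta_i$ and the kernels.

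The usual differential equation method does not apply directly, as the limiting vector field is discontinuous where cutoffs coincide. The proof instead gives a stochastic version of the translation argument of Frankel et al. (2003).

### 5.2 Narrow Bandwidths

**Theorem 2** *Let Assumptions 1–3, 4′, 5 and 6 hold with $\gamma>1/2$.*

*(a) If $A$ is a strict monotone potential maximiser at $\theta_0$, then from any initial cutoffs $A$ is almost surely learned at $\theta_0$.*

*(b) If such maximisers exist at a dense set of signals, $k(n)$ converges almost surely to an equilibrium $k^P$ which depends only on the functions $\Delta_i$.*

*(c) Every weighted potential game satisfies the condition in (b). At all but finitely many $\theta$, the profile $\{i:k_i^P<\theta\}$ is the unique global maximiser of $\Phi(\cdot,\theta)$.*

To see why the potential appears, suppose that (4) holds and that all cutoffs are close to $\theta$ but more than $h_n$ apart. Let $P_i$ be the set of players with cutoffs below that of $i$. Whatever the ordering,

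$$\sum_i\lambda_i\Delta_i(P_i,\theta)=\Phi(N,\theta)-\Phi(\emptyset,\theta). \tag{8}$$

A weighted average of the cutoffs therefore drifts so as to enlarge the region in which the profile with higher potential is played. There is no need to know how often each ordering occurs.

This cancellation is familiar from the extension of a set function due to Lovász (1983), and from particles whose drifts depend on their ranks (see for example Pal and Pitman (2008)). The proof must also handle cutoffs which split into groups. Above all, it must show that stages at which two windows overlap are negligible, although the cutoffs may converge to the same point.

Call the game *symmetric* if $\Delta_i(S,\theta)=d(|S\setminus\{i\}|,\theta)$ for some function $d$.

**Corollary 1** *Let Assumptions 1–3, 4′, 5 and 6 hold in a symmetric game with a common kernel $K$, and let $q=\int_0^1K(u)\,du$. If $\gamma<1/2$, all cutoffs converge almost surely to the root of*

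$$(1-q)\,d(0,\theta)+q\,d(m-1,\theta)=0. \tag{9}$$

*If $\gamma>1/2$, they converge almost surely to the root of*

$$\frac1m\sum_{l=0}^{m-1}d(l,\theta)=0. \tag{10}$$

*Every $\theta$ with $d(0,\theta)<0<d(m-1,\theta)$ is the root of (9) for some kernel with mean zero.*

In (9) the marginal player behaves as though all or none of the others will take action 1. In (10) he behaves as though their number were uniformly distributed, which is the Laplacian belief of Morris and Shin (2003). The claims in Section 2 follow.

Assumption 4′ cannot simply be dropped. If in Corollary 1 there are no shocks and all players start from the same cutoff, they never separate. The limit is then given by (9) for every $\gamma<1$.

There is one familiar case in which the regimes agree.

**Corollary 2** *Let Assumptions 1–3 and 5 hold, with $\Delta_i(S,\theta)=b_i(\theta)+\sum_{j\in S\setminus\{i\}}b_{ij}$ and $b_{ij}=b_{ji}\ge0$. If players use a common symmetric kernel, then $k^K=k^P$.*

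The change at $\gamma=1/2$ would therefore go unnoticed in Example 1, or in network games of this form, if only common symmetric kernels were considered.

## 6. Extensions

### 6.1 Observation errors

Suppose now that players perceive the signal with an error which diminishes with experience. In choosing actions and in (5) they use

$$t_i(n)=\theta(n)+\sigma_n\xi_i(n),\qquad \sigma_n=n^{-\beta}. \tag{11}$$

**Assumption 7** *$\beta>0$. The vectors $\xi(n)$ are independent of each other and of all signals and shocks, and have a common bounded density on $[-1,1]^m$.*

Errors may be correlated across players.

**Theorem 3** *Let Assumptions 1–3, 4′ and 5–7 hold.*

*(a) If $\gamma<\min\{\beta,1/2\}$, then $k(n)$ converges to $k^K$ almost surely.*

*(b) If $\gamma>\min\{\beta,1/2\}$, the conclusions of Theorem 2 hold.*

*(c) Suppose that $\beta<\min\{\gamma,1-\gamma\}$ and that $A$ is not a strict monotone potential maximiser at $\theta_0$. Then there is a distribution of errors under which, almost surely, $A$ is not learned at $\theta_0$.*

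*In particular, for any fixed $\gamma>1/2$, a profile is almost surely learned at $\theta_0$ for every $\beta$ and every distribution of errors if and only if it is a strict monotone potential maximiser at $\theta_0$.*

No genericity is required. The static duality used for (c) is due to Oyama and Takahashi (2020) and Morris et al. (2023), who apply it to global games. A short version is included in the Appendix so that the proof is self-contained.

### 6.2 More than two actions

Beggs (2005) points to two difficulties with many actions. Cutoffs may fall out of order, and comparing adjacent actions may not suffice when an action ought to be skipped. With a public signal, a potential and a narrow bandwidth, sorting the cutoffs resolves both.

Let player $i$ have actions $0,\dots,L_i$ and cutoffs $k_i^1\le\dots\le k_i^{L_i}$. His action is the number of his cutoffs below $\theta$. Let $\Delta_i^l(a_{-i},\theta)$ be the gain from action $l$ over $l-1$. He applies (5) to each $k_i^l$, using the realised gain $\Delta_i^l+\eta_i^l$, and then relabels his cutoffs in increasing order.

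The assumptions are read as follows. Each $\Delta_i^l$ is increasing in $a_{-i}$, strictly increasing in $\theta$, negative at $\underline\tau$ and positive at $\overline\tau$, and satisfies Assumption 3. Each $\eta_i^l$ has mean zero, finite variance and a bounded density. The players' vectors of shocks are independent of each other and of $\theta$.

**Theorem 4** *Let these conditions and Assumptions 5 and 6 hold, with a public signal and $\gamma>1/2$. Suppose that for some $\lambda_i>0$ and $\Phi$*

$$\lambda_i\Delta_i^l(a_{-i},\theta)=\Phi(l,a_{-i},\theta)-\Phi(l-1,a_{-i},\theta).$$

*Then the cutoffs converge almost surely. At all but finitely many $\theta$ their limits prescribe the unique global maximiser of $\Phi(\cdot,\theta)$.*

Payoffs need not be concave in a player's own action. An action is skipped in the limit when the cutoffs on either side of it merge.

## 7. Conclusion

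When the signal is public, the bandwidth in cutoff learning helps to determine which equilibrium is played. If it shrinks more slowly than $n^{-1/2}$, the outcome reflects the way players judge similarity. If it shrinks faster and payoffs are noisy, players' own revisions do the work that private signals do in a global game.

The boundary case $\gamma=1/2$ and rates of convergence have not been treated. Nor has the outcome been determined when $\gamma>1/2$, the signal is exactly public and there is no strict monotone potential maximiser. The converse in Theorem 3 relies on observation errors.

## Appendix

The public signal is treated as the case $\beta=\infty$, $\sigma_n=0$ of (11). Write $r_n=\max\{h_n,\sigma_n\}$. Expectation given the history before stage $n$ is denoted by $E_n$, and $k_i$ stands for $k_i(n)$ where no confusion arises. Constants $C$ are deterministic and may change from line to line.

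The following result of Robbins and Siegmund (1971) is used repeatedly. Let $V_n,a_n,b_n,c_n$ be non-negative and adapted, with $\sum(a_n+c_n)<\infty$ almost surely and

$$E_nV_{n+1}\le(1+a_n)V_n-b_n+c_n. \tag{12}$$

Then almost surely $V_n$ has a finite limit and $\sum b_n<\infty$.

Reversing the signs of signals, errors, cutoffs and kernel arguments, and exchanging the two actions, preserves the rule and all the assumptions. (A signal equals a cutoff with probability zero.) This *reflection* turns upper bounds on cutoffs into lower bounds.

### Proof of Theorems 1, 2 and 3(a)–(b)

Steps 1 and 2 apply in all cases. Step 3 deals with revisions that are small relative to $r_n$. Steps 4 to 6 deal with narrow bandwidths.

*Step 1: Moments*

Let $X_i=k_i(n+1)-k_i(n)$. With $U_i$ independent of $\xi$, put

$$Z_{ij}(n)=h_nU_i+\sigma_n(\xi_j-\xi_i),\qquad S_i(n)=\{j\ne i:k_j<k_i+Z_{ij}(n)\}. \tag{13}$$

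Let $\bar E$ denote expectation over the $U_i$ and $\xi$ with the cutoffs held fixed.

In the integrals defining the moments of $X_i$, substitute $\theta=k_i+h_nu-\sigma_n\xi_i$. The opponents who take action 1 are then those in $S_i(n)$, with $U_i=u$, and $|\theta-k_i|\le2r_n$. Assumptions 3–5 give, uniformly in $k$,

$$E_nX_i=-\alpha_nf(k_i)\,\bar E\Delta_i(S_i(n),k_i)+O(\alpha_nr_n),\qquad E_nX_i^2\le C\alpha_n\varepsilon_n. \tag{14}$$

Both $\sum\alpha_nr_n$ and $\sum\alpha_n\varepsilon_n$ are finite for every $\gamma\in(0,1)$.

*Step 2: Boundedness*

Let $V_n=((k_i(n)-\overline\tau)^+)^2$. By (14) and Assumption 1,

$$E_nV_{n+1}\le V_n-2\alpha_n(k_i-\overline\tau)^+f(k_i)\Delta_i(\emptyset,\overline\tau)+C\alpha_nr_n(1+V_n)+C\alpha_n\varepsilon_n. \tag{15}$$

By (12), almost surely $V_n$ converges and $\sum\alpha_n(k_i-\overline\tau)^+f(k_i)<\infty$. If the limit of $V_n$ were positive, $k_i(n)$ would converge to a point above $\overline\tau$ and the sum would diverge. Hence $\limsup k_i(n)\le\overline\tau$. By reflection, $\liminf k_i(n)\ge\underline\tau$.

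*Step 3: Convergence with Small Revisions*

Suppose that $\beta\ne\gamma$ and $\min\{\beta,\gamma\}<1-\gamma$, so that $\varepsilon_n/r_n$ is a negative power of $n$. For $j\neq i$ put $Z_{ij}=U_i$ if $\gamma<\beta$, and $Z_{ij}=\xi_j-\xi_i$ if $\beta<\gamma$. These variables are bounded and have no atoms, and $Z_{ij}(n)/r_n\to Z_{ij}$ uniformly.

For $x\in\mathbb R^m$ let $S_i[x]=\{j\ne i:x_j<x_i+Z_{ij}\}$. Call $A$ *contagious* at $\theta_0$ if for some $x$

$$\bar E\Delta_i(A\cap S_i[x],\theta_0)>0\quad\text{for all } i\in A. \tag{16}$$

**Lemma 1** *If $A$ is contagious at $\theta_0$, then almost surely $\limsup k_i(n)\le\theta_0$ for all $i\in A$.*

*Proof.* By continuity of $\Delta_i$ and the absence of atoms, there is $\delta>0$ such that

$$\bar E\Delta_i\big(\{j\in A\setminus\{i\}:x_j+2\delta<x_i+Z_{ij}\},\,\theta_0-\delta\big)\ge\delta\quad\text{for all } i\in A. \tag{17}$$

Let $s_n=(\varepsilon_nr_n)^{1/2}$. Then $s_n$ and $\varepsilon_n/s_n=s_n/r_n$ are negative powers of $n$. Put $v_0=0$ and $v_i=k_i-r_nx_i-\theta_0$ for $i\in A$. With $i$ ranging over $A\cup\{0\}$, define

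$$M_n=\max_iv_i,\qquad W_n=s_n\log\sum_ie^{v_i/s_n},\qquad p_i=e^{(v_i-W_n)/s_n}.$$

Note that $0\le M_n\le W_n\le M_n+s_n\log(m+1)$.

The function $s\log\sum e^{v_i/s}$ is increasing in $s$. As a function of $v$, it has the probability vector $p$ as its gradient and a Hessian of norm at most $1/s$. So (14) gives

$$E_nW_{n+1}\le W_n-\alpha_n\sum_{i\in A}p_if(k_i)\,\bar E\Delta_i(S_i(n),k_i)+C\Big(\alpha_nr_n+\frac{\alpha_n\varepsilon_n}{s_n}+r_n-r_{n+1}\Big). \tag{18}$$

The last term is summable.

If $v_i<M_n-\delta r_n$, then $p_i\le e^{-\delta r_n/s_n}$, which is also summable. If instead $v_i\ge M_n-\delta r_n$, then

$$k_i\ge\theta_0+r_n(x_i-\delta),\qquad (k_j-k_i)/r_n\le x_j-x_i+\delta\quad\text{for } j\in A.$$

In this second case, for all $n$ beyond a deterministic stage, $k_i\ge\theta_0-\delta$ and $S_i(n)$ contains the set in (17). Hence $\bar E\Delta_i(S_i(n),k_i)\ge\delta$.

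Since $f$ and $f\Delta_i$ are bounded, it follows that for large $n$

$$E_nW_{n+1}\le W_n-\delta\alpha_n\sum_{i\in A}p_if(k_i)+c_n,\qquad \sum c_n<\infty.$$

By (12), almost surely $W_n$ has a finite limit $W$ and $\sum_n\alpha_n\sum_{i\in A}p_if(k_i)<\infty$.

Suppose that $W>0$. For large $n$, $M_n$ is attained by some player in $A$. His weight $p_i$ is at least $1/(m+1)$ and his cutoff is $\theta_0+W+o(1)$. As $f(\theta_0+W)>0$, the sum diverges, a contradiction. So $W=0$ and $M_n\to0$. ∎

**Lemma 2** *For each $r>0$ the equations $\bar E\Delta_i(S_i[z/r],z_i)=0$, $i\in N$, have a unique solution $z(r)$. As $r\to0$ it converges to an equilibrium $k^*$, and $k(n)\to k^*$ almost surely. For every $\theta_0$ the set $\{i:k_i^*<\theta_0\}$ is contagious at $\theta_0$.*

*Proof.* The left-hand side of equation $i$ is continuous in $z$, negative if $z_i\le\underline\tau$ and positive if $z_i\ge\overline\tau$. The Poincaré–Miranda theorem gives a solution in $[\underline\tau,\overline\tau]^m$.

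Suppose that $z$ and $z'$ are solutions and that $z_j-z_j'$ has a positive maximum at $j=i$. Then $S_i[z/r]\supseteq S_i[z'/r]$ and $z_i>z_i'$. By Assumption 1, equation $i$ cannot hold at both. The solution is therefore unique.

Let $k^*$ be the limit of $z(r)$ along some sequence $r\to0$. Fix $\theta_0$ and let $A=\{i:k_i^*<\theta_0\}$. Since the $Z_{ij}$ are bounded, far enough along the sequence $S_i[z(r)/r]\subseteq A$ and $z_i(r)<\theta_0$ for all $i\in A$. By Assumption 1, (16) holds with $x=z(r)/r$.

Applying Lemma 1 at all rational $\theta_0$ gives $\limsup k_i(n)\le k_i^*$ almost surely. Reflection gives the opposite bound, so $k(n)\to k^*$. This holds for every limit point of $z(r)$, so there is only one.

Finally, (16) implies $\Delta_i(A,\theta_0)>0$ for $i\in A$. If $\theta_0$ is not one of the $k^*_j$, reflection gives $\Delta_i(A,\theta_0)<0$ for $i\notin A$. So $k^*$ is an equilibrium. ∎

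If $\gamma<\min\{\beta,1/2\}$, the equations of Lemma 2 are (7). This proves Theorems 1 and 3(a).

*Step 4: Separation of Cutoffs*

For the rest of this proof let $\gamma>\min\{\beta,1/2\}$ and let Assumption 4′ hold. Put $\hat k=k-\sigma_n\xi$, so that

$$S_i(n)=\{j\ne i:\hat k_j<\hat k_i+h_nU_i\}.$$

Say that there is a *collision* if $|\hat k_i-\hat k_j|\le h_n$ for some $i\ne j$. Let $\rho_n$ be its probability given $k(n)$. For a compact interval $J$, let $I_n$ be the indicator of the event $k(n)\in J^m$.

**Lemma 3** *Almost surely $\sum_n\alpha_nI_n\rho_n<\infty$.*

*Proof.* If $\beta<\gamma$, each $\xi_i-\xi_j$ has a bounded density, so $\rho_n\le Ch_n/\sigma_n$ and the claim follows.

Otherwise $\beta\ge\gamma>1/2$. Then $\sigma_n\le h_n$, and a collision between $i$ and $j$ requires $|k_i-k_j|\le3h_n$. Fix $i\ne j$ and define

$$g_n=k_i(n)-k_j(n),\qquad G_n(g)=(1-\sqrt n\,|g|)^+,\qquad w_n=n^{1/2-\gamma}.$$

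Thus $w_n=\sqrt n\,h_n=1/(\sqrt n\,\varepsilon_n)$. The tent $G_n$ is much wider than the bandwidth and much narrower than a revision.

Let $E'$ denote expectation given the history, $\theta(n)$ and $\xi(n)$. Write $\kappa_l=K_l((t_l-k_l)/h_n)$ and $\kappa=\max\{\kappa_i,\kappa_j\}$. Then

$$g_{n+1}=g_n-\varepsilon_n\kappa_i\Delta\tilde y_i+\varepsilon_n\kappa_j\Delta\tilde y_j.$$

If $\kappa\ge w_n$, use Assumption 4′. The conditional density of $g_{n+1}$ is at most $C/(\varepsilon_n\kappa)$ and $\int G_n=n^{-1/2}$, so

$$E'G_n(g_{n+1})\le Cw_n/\kappa.$$

If $\kappa<w_n$, use the Lipschitz constant of $G_n$:

$$E'G_n(g_{n+1})-G_n(g_n)\le(\kappa/w_n)\,E'\big(|\Delta\tilde y_i|+|\Delta\tilde y_j|\big).$$

Let $Q(x)=\min\{x,1/x\}$, with $Q(0)=0$. Both $f(\theta)$ and $f(\theta)E'|\Delta\tilde y_l|$ are bounded, so in either case

$$f(\theta)\big[E'G_n(g_{n+1})-G_n(g_n)\big]\le-f(\theta)G_n(g_n)\mathbf 1(\kappa_i\ge w_n)+CQ(\kappa_i/w_n)+CQ(\kappa_j/w_n).$$

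For large $n$ the set $\{u:K_i(u)\ge w_n\}$ has Lebesgue measure at least some $\ell>0$. Integrate the last inequality over $\theta$, average over $\xi$ and use $G_{n+1}\le G_n$. This gives

$$E_nG_{n+1}(g_{n+1})-G_n(g_n)\le-\ell h_nf(k_i)G_n(g_n)+Ch_n(h_n+R_n), \tag{19}$$

where $R_n=\sum_l\int_{-1}^1Q(K_l(u)/w_n)\,du$.

Next, $\sum\alpha_nR_n<\infty$. To see this, put $a=\gamma-1/2$ and group the stages into blocks $2^p\le n<2^{p+1}$. For every $x\ge0$,

$$\sum_n\frac{Q(xn^a)}{n}\le2^a\sum_{p\ge0}Q(x2^{ap})\le\frac{2^{a+1}}{1-2^{-a}}.$$

The bound does not depend on $x$, so it can be integrated over $u$ with $x=K_l(u)$.

Now multiply (19) by $\varepsilon_n$, take expectations and sum over large $n$. Since $\varepsilon_n$ is decreasing, the left-hand sides dominate the increments of the non-negative sequence $\varepsilon_nEG_n(g_n)$. Since $\varepsilon_nh_n=\alpha_n$, it follows that

$$\sum_n\alpha_nE\big[f(k_i(n))\,G_n(g_n)\big]<\infty. \tag{20}$$

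On $J$, $f$ is bounded away from zero. If $|g_n|\le3h_n$, then $G_n(g_n)\ge1-3w_n\ge1/2$ for large $n$. Summing (20) over pairs of players proves the lemma. ∎

*Step 5: Selection*

Let $A$ be a strict monotone potential maximiser at $\theta_0$. By reflection it is enough to bound the cutoffs of members of $A$ from above, so suppose that $A\ne\emptyset$. Let

$$2\mu=\Phi(A)-\max_{S\ne A}\Phi(S)>0.$$

Take $x\in\mathbb R^m$ with distinct coordinates and put $P_i(x)=\{j:x_j<x_i\}$. For a level $y$ let $D=\{i\in A:x_i>y\}$, and suppose that $D\neq\emptyset$. Add the members of $D$ to $A\setminus D$ in increasing order of $x_i$. Just before $i$ is added, the set reached is $A\cap P_i(x)$. So Assumption 1 and (3) give

$$\sum_{i\in D}\lambda_i\Delta_i(P_i(x),\theta_0)\ge\sum_{i\in D}\lambda_i\Delta_i(A\cap P_i(x),\theta_0)\ge\Phi(A)-\Phi(A\setminus D)\ge2\mu. \tag{21}$$

Only finitely many different sums occur on the left. By continuity there is $\theta_1<\theta_0$ at which all of them are at least $\mu$. Integrating over $y>\theta_1$ yields

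$$\sum_{i\in A}\lambda_i(x_i-\theta_1)^+\Delta_i(P_i(x),\theta_1)\ge\mu\max_{i\in A}(x_i-\theta_1)^+. \tag{22}$$

Choose $J$ with $\underline\tau$, $\overline\tau$ and $\theta_1$ in its interior. By Step 2, almost surely $I_n=1$ for all large $n$. For $k\le\max J$ define

$$\phi(k)=\int_{-\infty}^k\frac{(y-\theta_1)^+}{f(y)}\,dy,$$

and extend $\phi$ linearly beyond $\max J$ so that $\phi'$ is continuous. Then $\phi'$ is bounded and Lipschitz. The function $\phi$ is zero up to $\theta_1$ and strictly increasing above it.

Let $V_n=\sum_{i\in A}\lambda_i\phi(k_i(n))$. By (14),

$$E_nV_{n+1}\le V_n-\alpha_n\,\bar E\sum_{i\in A}\lambda_i\phi'(k_i)f(k_i)\Delta_i(S_i(n),k_i)+C\alpha_n(r_n+\varepsilon_n). \tag{23}$$

The sum inside $\bar E$ is bounded uniformly in $k$.

Suppose that $I_n=1$ and there is no collision. Then $\phi'(k_i)f(k_i)=(k_i-\theta_1)^+$ and $S_i(n)=P_i(\hat k)$. By Assumption 1 the sum is at least

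$$\sum_{i\in A}\lambda_i(k_i-\theta_1)^+\Delta_i(P_i(\hat k),\theta_1).$$

As $|k_i-\hat k_i|\le\sigma_n$, (22) with $x=\hat k$ shows that this is at least $\mu\max_{i\in A}(k_i-\theta_1)^+-C\sigma_n$. Therefore

$$E_nV_{n+1}\le V_n-\mu\alpha_nI_n\max_{i\in A}(k_i-\theta_1)^++C\alpha_n\big(r_n+\varepsilon_n+I_n\rho_n+1-I_n\big). \tag{24}$$

The last term is almost surely summable, by Step 2 and Lemma 3. By (12), $V_n$ converges and $\max_{i\in A}(k_i(n)-\theta_1)^+$ tends to zero along a subsequence. The limit of $V_n$ is therefore zero. Hence $\limsup k_i(n)\le\theta_1<\theta_0$ for all $i\in A$. This proves part (a) of Theorem 2.

*Step 6: Convergence of Cutoffs*

Suppose that a strict monotone potential maximiser $A(\theta)$ exists for all $\theta$ in a dense set, and take a countable dense subset $\Theta$. By Step 5, almost surely $A(\theta)$ is learned at every $\theta\in\Theta$. The interval $[\liminf k_i(n),\limsup k_i(n)]$ is bounded and contains no point of $\Theta$, so it is a single point. That point is

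$$k_i^P=\inf\{\theta\in\Theta:i\in A(\theta)\}.$$

Each $A(\theta)$ is a Nash equilibrium, so by continuity $k^P$ is an equilibrium. This proves (b).

Under (4), let $S$ and $S'$ maximise the potential at $\theta$ and $\theta'$ respectively, where $\theta<\theta'$. If $S\not\subseteq S'$, Assumption 1 gives

$$0\le\Phi(S,\theta)-\Phi(S\cap S',\theta)\le\Phi(S\cup S',\theta)-\Phi(S',\theta)<\Phi(S\cup S',\theta')-\Phi(S',\theta')\le0,$$

which is impossible. So $S\subseteq S'$. For each player there is thus at most one $\theta$ at which two maximisers disagree about his action. The maximiser is unique except at $m$ or fewer signals, and (c) follows.

Steps 4 to 6 assumed only that $\gamma>\min\{\beta,1/2\}$, so Theorem 3(b) is also proved. ∎

### Proof of Corollary 1

The vector with every coordinate equal to the root of (9) solves (7) for all $r$, so it is $k^K$.

The game has potential $\Phi(S,\theta)=\sum_{l<|S|}d(l,\theta)$, which is convex in $|S|$. Its unique maximiser is $N$ when the left-hand side of (10) is positive and $\emptyset$ when it is negative. Theorem 2 gives the second claim.

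If $d(0,\theta)<0<d(m-1,\theta)$, then (9) holds for some $q\in(0,1)$. The kernel which spreads mass $q$ uniformly on $(0,1-q)$ and mass $1-q$ uniformly on $(-q,0)$ has mean zero. ∎

For the remark following the corollary, note that when all cutoffs coincide, $\bar E\Delta_i(S_i(n),k_i)$ is the left-hand side of (9) evaluated at $k_i$. Step 2 then applies with $\overline\tau$ replaced by any point above the root and $\underline\tau$ by any point below it.

### Proof of Corollary 2

Fix $\theta$ different from all the $k_j^K$. The potential is

$$\Phi(S)=\sum_{i\in S}b_i(\theta)+\sum_{i,j\in S,\ i<j}b_{ij}.$$

By Lemma 2, $A=\{i:k_i^K<\theta\}$ satisfies (16) for some $x$. Sum these inequalities over a non-empty $D\subseteq A$. For distinct $i,j\in D$, symmetry of the kernel gives $\Pr(j\in S_i[x])+\Pr(i\in S_j[x])=1$. For $j\in A\setminus D$, bound $\Pr(j\in S_i[x])$ by 1. The result is $\Phi(A)-\Phi(A\setminus D)>0$.

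By reflection, $A$ also has a higher potential than each of its proper supersets. For any $S\ne A$, supermodularity now gives

$$\Phi(S)+\Phi(A)\le\Phi(S\cup A)+\Phi(S\cap A)<2\Phi(A).$$

So $A$ is the unique maximiser, and $k^K=k^P$. ∎

### Proof of Theorem 3(c)

All gains are evaluated at $\theta_0$. A *defection* is a non-empty sequence $e=(i_1,\dots,i_p)$ of distinct members of $A$. Define $\psi(e)\in\mathbb R^A$ by $\psi_{i_l}(e)=\Delta_{i_l}(A\setminus\{i_1,\dots,i_l\})$, with $\psi_i(e)=0$ for players not in $e$.

Suppose that some $\lambda\ge0$ has $\lambda\cdot\psi(e)>0$ for every defection. As there are finitely many defections, $\lambda$ may be taken strictly positive. Put $\Phi_1(A)=0$ and, for $S\subsetneq A$,

$$\Phi_1(S)=-\min\{\lambda\cdot\psi(e):e\text{ is an ordering of }A\setminus S\}<0.$$

For $i\in A\setminus S$, appending $i$ to a minimising ordering of $A\setminus(S\cup\{i\})$ shows that

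$$\lambda_i\Delta_i(S)\ge\Phi_1(S\cup\{i\})-\Phi_1(S).$$

If the reflected condition also held for $N\setminus A$, it would give weights for the remaining players and a function $\Phi_0$ on supersets of $A$. This function would be uniquely maximised at $A$ and satisfy the second line of (3). By Assumption 1, $\Phi(S)=\Phi_1(S\cap A)+\Phi_0(S\cup A)$ would then make $A$ a strict monotone potential maximiser.

One of the two conditions therefore fails. By reflection it may be taken to be the first, which requires $A\neq\emptyset$. By the minimax theorem there is a distribution $\nu$ on defections with $E_\nu\psi_i\le0$ for all $i\in A$. Let $B\ne\emptyset$ be the set of players who appear with positive probability.

Draw defections independently from $\nu$, concatenate them and delete repeated players. Almost surely this yields an ordering of $B$. Let $T_i$ be the set of predecessors of $i$ in it. The first defection containing $i$ has distribution $\nu(\cdot\mid i\in e)$, and $T_i$ includes his predecessors in that defection. Hence

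$$E\,\Delta_i(A\setminus T_i)\le E_\nu[\psi_i\mid i\in e]\le0\quad\text{for all } i\in B. \tag{25}$$

Divide $[-1,1]$ into $m$ equal intervals. Assign them from left to right to the members of $B$ in this random order, and then to the other players. Given the assignment, draw each $\xi_i$ independently and uniformly from its interval. The vector $\xi$ has a bounded density, and $\xi_j<\xi_i$ whenever $j\in T_i$.

Since $\beta<\min\{\gamma,1-\gamma\}$, Lemma 2 applies with $Z_{ij}=\xi_j-\xi_i$. So $k(n)$ converges almost surely to a deterministic $k^*$. If $A$ were learned with positive probability, it would equal $\{i:k_i^*<\theta_0\}$ and so satisfy (16) for some $x$.

Let $i$ minimise $x_i$ over $B$. For $j\in T_i$ one has $x_j\ge x_i>x_i+\xi_j-\xi_i$, so $j\notin S_i[x]$. Thus $A\cap S_i[x]\subseteq A\setminus T_i$, and (25) contradicts (16). This proves (c). The last statement of the theorem follows from (b) and (c). ∎

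### Proof of Theorem 4

Treat each pair $(i,l)$ as holding one cutoff. The estimates (14) apply to the increments before sorting.

In Step 2, use $V_n=\sum_l((k_i^l-\overline\tau)^+)^2$, which sorting does not change. A positive limit would eventually confine the highest cutoff of player $i$ to a compact subset of $(\overline\tau,\infty)$, giving the same contradiction.

In Step 4, only collisions between cutoffs of different players matter, because $\Delta_i^l$ does not depend on the action of $i$. For $i\ne j$, (19) holds for each gap $k_i^l-k_j^{l'}$ before sorting. Sorting does not change $\sum_{l,l'}G_{n+1}(k_i^l-k_j^{l'})$. Summing (19) over $l$ and $l'$ therefore gives Lemma 3.

In Step 5, let $a^*$ be the unique maximiser of $\Phi(\cdot,\theta_0)$. Put

$$A=\{(i,l):l\le a_i^*\},\qquad V_n=\sum_{(i,l)\in A}\lambda_i\phi(k_i^l(n)).$$

Sorting cannot raise $V_n$, since $\phi$ is increasing. So (23) holds.

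In the absence of a collision, order the pairs by their cutoffs, breaking ties within a player by $l$. Suppose that some pairs in $A$ have cutoffs above a level $y$. Taken in order, they describe a path from a profile $a\ne a^*$ up to $a^*$, on which $(i,l)$ raises the action of $i$ from $l-1$ to $l$. The opponents' actions at the signal $k_i^l$ are at least their actions at that point of the path. The weighted gains at $\theta_0$ therefore sum to at least $\Phi(a^*,\theta_0)-\Phi(a,\theta_0)>0$. This is (21), and the rest of Step 5 is unchanged.

Finally, $\Phi$ is supermodular in actions and has strictly increasing differences in actions and $\theta$. Step 6 applies with coordinatewise maxima and minima in place of unions and intersections. ∎
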